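# Maximizing the Correlation with Entanglement: Grothendieck's Inequality for Quantum Domains up to a Factor of $\sqrt{\log k}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-$k$-Corr asks for a clustering of a signed graph into at most $k$ parts that maximizes agreements minus disagreements. We study the problem obtained when the equality test on two labels is replaced by the swap of two $k$-dimensional quantum systems. Clusterings become basis states, and the optimum becomes the top eigenvalue of an $SU(k)$ Heisenberg Hamiltonian with arbitrary real couplings. Standard comparisons of such Hamiltonians with classical problems lose a power of $k$. We reduce the loss to $O(\sqrt{\log k})$: on bipartite graphs, a classical clustering with two parts, found in polynomial time, is within this factor of every entangled state.

The underlying inequality states that a real combination of the transpositions of $n$ points has, in every unitary representation, norm at most $O(\sqrt{\log n})$ times the cut norm of its coefficients. Both results follow from a semi-definite bound for arbitrary two-body Hamiltonians, whose error term grows as $\sqrt{\log k}$. For arbitrary interactions this growth is optimal up to a factor of $\sqrt{\log\log k}$. Whether it is needed for the swap remains open.

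**Keywords and phrases** Correlation Clustering, Grothendieck's Inequality, Heisenberg Model, Symmetric Group, Approximation

## 1 Introduction

In Correlation Clustering [3] we receive conflicting advice on which pairs of objects belong together, and we look for a partition that follows it as well as possible. We encode the advice by a real symmetric matrix $A$ with zero diagonal, indexed by a set $V$ of $n\ge2$ vertices. Positive entries indicate similarity and negative entries indicate dissimilarity. The correlation of a labeling $c:V\to[k]$ is

$$\mathrm{Corr}(c)=\sum_{u<v}A_{uv}\big(2\cdot\mathbf 1[c_u=c_v]-1\big).$$

Maximizing it is the problem Max-$k$-Corr, which is called MaxCorr when $k$ is unrestricted.

Charikar and Wirth [9] gave an $\Omega(1/\log n)$ approximation for MaxCorr. For bipartite graphs, Katzelnick and Schwartz [16] obtained a constant factor for every $k$, and $0.254$ for unrestricted $k$. Their guarantee stays bounded away from zero as the domain grows, although their algorithms never use more than four clusters. They interpret this as an extension of Grothendieck's inequality to large domains.

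We ask whether this insensitivity to the domain survives when the labels are quantum. Place a copy of $\mathbb C^k$ on every vertex, and let $F_{uv}$ swap the copies on $u$ and $v$. Define

$$H_k(A)=\sum_{u<v}A_{uv}F_{uv},\qquad \mathrm{QOPT}_k(A)=\lambda_{\max}\Big(\sum_{u<v}A_{uv}(2F_{uv}-I)\Big).$$

Since $\langle c|F_{uv}|c\rangle=\mathbf 1[c_u=c_v]$, the basis state $|c\rangle$ has value exactly $\mathrm{Corr}(c)$. We call the maximization over all states Quantum Max-$k$-Corr.

The operator $H_k(A)$ is the $SU(k)$ Heisenberg Hamiltonian. When all couplings have one sign it gives, up to shift and scaling, Quantum Max-$k$-Cut [8, 17] or the generator of the interchange process [1]. Computing its extreme eigenvalues to inverse polynomial precision is QMA-hard [21].

**Grothendieck's Inequality with Quantum Domains**

For a real matrix $B$ write

$$\|B\|_{\infty\to1}=\max_{x_u,y_v\in\{\pm1\}}\sum_{u,v}B_{uv}x_uy_v,\qquad \mathrm{Gr}(B)=\max_{\|\mathbf x_u\|,\|\mathbf y_v\|\le1}\sum_{u,v}B_{uv}\langle \mathbf x_u,\mathbf y_v\rangle .$$

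The first quantity is within a factor of four of the cut norm [2]. Grothendieck's inequality [13] states that $\mathrm{Gr}(B)\le K_G\|B\|_{\infty\to1}$ for a universal constant $K_G$.

In a product state the expectation of $F_{uv}$ is $\mathrm{tr}(\rho_u\rho_v)$. This is an inner product of two vectors of length at most one, so Grothendieck's inequality controls product states for all $k$ at once. In an entangled state the natural vectors have length $\sqrt k$, and the same argument loses a factor of $k$ (see Section 2). The question is how much of this loss is real.

**Hamiltonians Over Large Domains**

The usual way to bound a two-body Hamiltonian is to compare it with product states. Lieb's method [19, 7] measures every site, which shrinks two-site correlations by a factor of $(k+1)^2$. On $D$-regular graphs, Brandão and Harrow [6] obtain an error of $O((k^2\log k/D)^{1/3})$ per edge.

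They also observe that no product-state bound of the form $\mathrm{polylog}(k)/D^{\Omega(1)}$ can hold. When $k=n$, the antisymmetric state has $\langle F_{uv}\rangle=-1$ for every pair, while product states have $\langle F_{uv}\rangle\ge0$. Thus the swap itself is the obstruction to a logarithmic dependence on $k$.

### 1.1 Our Results

Throughout, $k\ge2$ and $R(A)=\sum_u(\sum_vA_{uv}^2)^{1/2}$. Our first result is that two classical clusters compete with every entangled state.

▶ **Theorem 1.** *On bipartite graphs, a randomized polynomial-time algorithm finds a labeling $c$ with two labels such that, for every $k$,*

$$\mathbb E[\mathrm{Corr}(c)]\ge\frac{0.56}{7+4\sqrt{\ln k}}\,\mathrm{QOPT}_k(A)\quad\text{and}\quad \mathbb E[\mathrm{Corr}(c)]\ge0.08\Big(\mathrm{QOPT}_k(A)-2\sqrt{\ln k}\,R(A)\Big).$$

The algorithm is Krivine's rounding. What is new is the upper bound on the quantum optimum, and this bound holds on all graphs.

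▶ **Theorem 2.** *For every real symmetric $A$ with zero diagonal,*

$$\tfrac18\|A\|_{\infty\to1}\;\le\;\|H_k(A)\|\;\le\;\tfrac32\mathrm{Gr}(A)+\sqrt{\ln k}\,R(A)\;\le\;K_G\big(\tfrac32+\sqrt{\ln k}\big)\|A\|_{\infty\to1}.$$

*The upper bounds, with $k=n$, hold for $\sum_{u<v}A_{uv}\,\pi((u\,v))$ in every unitary representation $\pi$ of the symmetric group $S_n$.*

Hence a semi-definite program of polynomial size determines the norm of this $n!\times n!$ operator in the regular representation up to a factor of $O(\sqrt{\log n})$. For example, every signing of the complete graph with spectral norm $O(\sqrt n)$ gives norm $O(n^{3/2}\sqrt{\log n})$. This is the bound that matrix concentration gives for a random signing.

Theorem 2 is a special case of a bound for every Hamiltonian $H=\sum_{u<v}h_{uv}$, where $h_{uv}$ is Hermitian and acts on the sites $u$ and $v$. We write $h_{vu}$ for the same operator. Let $\mathrm{SDP}(H)$ be the vector relaxation of the *product-state* energy, given in (1) below. Let $\gamma(h)$ be the largest operator Schmidt coefficient of $h$, and set

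$$R(H)=\sum_u\Big(\sum_{v\ne u}\|h_{uv}\|^2\Big)^{1/2},\qquad R_\gamma(H)=\sum_u\Big(\sum_{v\ne u}\gamma(h_{uv})^2\Big)^{1/2}.$$

▶ **Theorem 3.** *For every such Hamiltonian on $(\mathbb C^k)^{\otimes n}$ and every $\varepsilon\in(0,1]$:*

*(a)* $\|H\|\le3\,\mathrm{SDP}(H)+\sqrt{\ln k}\,R(H)$.

*(b)* $\|H\|\le(1+\varepsilon)\,\mathrm{SDP}(H)+2\varepsilon^{-3/4}\sqrt{\ln k}\,\big(R(H)+R_\gamma(H)\big)$.

On a $D$-regular graph with terms of norm at most one, the error in (a) is $2\sqrt{\ln k/D}$ per edge. So the logarithmic dependence that fails for product states does hold for their relaxation. In this generality it is nearly the right dependence.

▶ **Theorem 4.** *For every $C\ge1$ there is $c>0$ such that, for infinitely many $k$, some nonzero two-body Hamiltonian of local dimension $k$ satisfies*

$$\|H\|\ge C\cdot\mathrm{SDP}(H)+c\sqrt{\frac{\ln k}{\ln\ln k}}\,\big(R(H)+R_\gamma(H)\big).$$

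The interaction in Theorem 4 is not the swap. We do not know whether Theorem 2 holds with a universal constant. We do obtain a universal constant when every vertex carries at least $\ln k$ quantum labels (Corollary 13).

Finally, when the domain is unrestricted the graph need not be bipartite.

▶ **Theorem 5.** *For $k\ge n$, Quantum Max-$k$-Corr on general graphs has a randomized polynomial-time $\Omega(1/\sqrt{\log n})$ approximation. The algorithm is classical and outputs a description of a possibly entangled state.*

This ratio is better than that of [9]. It concerns the quantum problem only, and gives no new guarantee for classical MaxCorr.

### 1.2 Our Techniques

There are two difficulties. The first is that we cannot pass through product states, because of the antisymmetric example. We therefore never measure. Instead, we build a solution of the relaxation directly from complex powers of the marginals of the state.

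For an ordered pair $(u,v)$ and a set $C$ of other vertices, we define an entire function $\Phi^C_{uv}(z)$ whose value at $0$ is the energy of the edge. On the line $\mathrm{Re}\,z=1/2$ this function factors through vectors of length one, with no dependence on $k$.

The second difficulty is that the energy sits at $z=0$, off this line, and one line does not control an analytic function. The reversed pair supplies a second line. If $u$ and $v$ are conditionally independent given $C$, then $\Phi^C_{uv}(z)=\Phi^C_{vu}(-z)$. The function then also factors on $\mathrm{Re}\,z=-1/2$, and Cauchy's formula writes the energy as an average of factored terms.

In general the two functions disagree on the imaginary axis. We bound the effect of the disagreement by the square root of the conditional mutual information $I(u:v|C)$. For a random set $C$, the sum of these informations over $v$ is $O(\log k)$ in expectation. This is the only step in which $k$ appears.

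### 1.3 Related Work

Conditioning on a random set and applying the chain rule is the correlation rounding method of [4, 22]. Brandão and Harrow [6] applied it to measurement outcomes of quantum states. Brandão, Christandl and Yard [5] showed that small conditional mutual information implies closeness to separable states under one-way LOCC measurements. The swap test is not such a measurement, and their statement fails in the trace norm. The optimal trace-norm de Finetti theorems of Jeronimo, Wu and Xu [14] depend polynomially on the dimension.

Lemma 9 belongs to the theory of recoverability that began with Fawzi and Renner [12]. It is a Hilbert–Schmidt form of the interpolation argument of Wilde [24], Junge et al. [15] and Faulkner et al. [11]. We include a proof for completeness and claim no novelty for it. On two sites, our relaxation is dual to the realignment (cross norm) criterion for separability [10, 23]. The new ingredients are the factorization in Lemma 8 and the reflection argument in Lemmas 10 and 11.

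Bravyi et al. [7] extended the algorithm of [9] to traceless qubit Hamiltonians. The works [8, 17] study swap Hamiltonians of large dimension with couplings of one sign. Alon and Kozma [1] compare interchange processes with the one on the complete graph, also for couplings of one sign. We are not aware of an earlier bound on $\|H_k(A)\|/\|A\|_{\infty\to1}$, valid for all signed $A$, that grows more slowly than a power of $k$.

## 2 A Semi-Definite Relaxation for Two-Body Hamiltonians

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. An operator on some of the sites is extended by the identity to the other sites that appear in the same expression.

Fix a Hermitian basis $E_1,\dots,E_{k^2}$ of the $k\times k$ matrices, orthonormal for the Hilbert–Schmidt inner product. Every such basis satisfies

$$\sum_aE_a\otimes E_a=F,\qquad\sum_aE_aME_a=\mathrm{tr}(M)\,I .$$

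Expand $h_{uv}=\sum_{a,b}T_{uv}(a,b)E_a^{(u)}E_b^{(v)}$. The matrix $T_{uv}$ is real, $T_{vu}=T_{uv}^{\mathsf T}$, and by definition $\gamma(h_{uv})=\|T_{uv}\|$. We let $\mathrm{SDP}(H)$ be the value of the following program over real vectors:

$$\begin{aligned}\max\quad&\frac12\sum_{u\ne v}\sum_{a,b}T_{uv}(a,b)\,\langle \mathbf x_{u,a},\mathbf y_{v,b}\rangle\\ \text{s.t.}\quad&\sum_a\|\mathbf x_{u,a}\|^2\le1,\quad\sum_a\|\mathbf y_{u,a}\|^2\le1\qquad\forall u\in V.\end{aligned}\tag{1}$$

Neither $\gamma$ nor $\mathrm{SDP}$ depends on the basis.

A product state gives the feasible solution $\mathbf x_{u,a}=\mathbf y_{u,a}=\mathrm{tr}(\rho_uE_a)$, whose value is its energy. For an entangled state $\psi$, the vectors $E_a^{(u)}\psi$ also reproduce the energy, but their squared lengths sum to $k$. This gives only $\|H\|\le k\cdot\mathrm{SDP}(H)$.

Our solutions will consist of matrices. Call a tuple $X=(X_a)_a$ of complex square matrices *feasible* if $\sum_a\|X_a\|_2^2\le1$. For two tuples of the same size put

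$$[X,Y]_{uv}=\sum_{a,b}T_{uv}(a,b)\,\mathrm{tr}(X_aY_b).$$

▶ **Lemma 6.** *Let $X_u,Y_u$, for $u\in V$, be feasible tuples of a common size, and let $S\subseteq V$. Then*

$$\Big|\frac12\sum_{u\ne v}[X_u,Y_v]_{uv}\Big|\le\mathrm{SDP}(H)\qquad\text{and}\qquad\Big|\sum_{u\notin S,\,v\in S}[X_u,Y_v]_{uv}\Big|\le\mathrm{SDP}(H).$$

**Proof.** Multiply all the $X_u$ by a common phase so that the first sum is real and non-negative. Since $\mathrm{Re}\,\mathrm{tr}(XY)$ is the real inner product of $X^*$ and $Y$, we obtain a solution of (1) with this value.

For the second bound use block diagonal matrices. For $u\notin S$ take $X'_u=X_u\oplus0$ and $Y'_u=0\oplus X_u$. For $v\in S$ take $X'_v=0\oplus Y_v$ and $Y'_v=Y_v\oplus0$. Pairs on the same side of the cut contribute zero. Both orderings of a pair $u\notin S$, $v\in S$ contribute $[X_u,Y_v]_{uv}$. Now apply the first bound. ◀

For the swap, the relaxation is Grothendieck's.

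▶ **Lemma 7.** *If $H=H_k(A)$, then $\mathrm{SDP}(H)=\frac12\mathrm{Gr}(A)$ and $R(H)=R_\gamma(H)=R(A)\le\mathrm{Gr}(A)$.*

**Proof.** Here $T_{uv}=A_{uv}I$, so $\|h_{uv}\|=\gamma(h_{uv})=|A_{uv}|$. Concatenating the vectors of each vertex identifies (1) with $\frac12\mathrm{Gr}(A)$. For the inequality, let the $\mathbf y_v$ be the standard basis vectors and let $\mathbf x_u$ be the normalized row $u$ of $A$. ◀

## 3 Bounding the Energy by the Relaxation

In this section we prove Theorem 3. It suffices to bound $|\mathrm{tr}(\rho H)|$ for every state $\rho$, and by continuity we may assume that $\rho$ is positive definite. Then every marginal $\rho_S$ is positive definite, with $\rho_\emptyset=1$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ by $S+u$ and $S-u$.

For distinct $u,v$ and $C\subseteq V\setminus\{u,v\}$, write

$$\kappa=\rho_C,\qquad\alpha=\rho_{C+u},\qquad\beta=\rho_{C+v},\qquad\omega=\rho_{C+u+v}.$$

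With $\mathrm{Ent}(\sigma)=-\mathrm{tr}(\sigma\ln\sigma)$, the conditional mutual information is

$$I(u:v|C)=\mathrm{Ent}(\alpha)+\mathrm{Ent}(\beta)-\mathrm{Ent}(\kappa)-\mathrm{Ent}(\omega).$$

It is non-negative by strong subadditivity [20]. The proof uses two entire functions:

$$\Phi^C_{uv}(z)=\mathrm{tr}\big(\omega^{1-z}\beta^z\kappa^{-z}h_{uv}\beta^z\big),\qquad \Delta^C_{uv}(z)=\beta^z\kappa^{-z}\alpha^z\omega^{1/2-z}-\omega^{1/2}.$$

Reversing the pair exchanges $\alpha$ and $\beta$. Note that $\kappa$ commutes with $h_{uv}$, and that $\Phi^C_{uv}(0)=\Phi^C_{vu}(0)=\mathrm{tr}(\rho h_{uv})$.

### 3.1 Case Study: A Product State

Suppose that $\rho=\bigotimes_u\rho_u$. Then $\Delta^C_{uv}=0$ and

$$\Phi^C_{uv}(z)=\mathrm{tr}\big(h_{uv}\,(\rho_u^{1-z}\otimes\rho_v^{1+z})\big).$$

This function has two useful properties. On the line $\mathrm{Re}\,z=1/2$, both tensor factors have Hilbert–Schmidt norm at most one, so they form a solution of the relaxation. Moreover, $\Phi^C_{uv}(z)=\Phi^C_{vu}(-z)$.

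We show next that the first property has an exact analogue for every state, and that the second holds approximately.

### 3.2 Feasible Solutions from Entangled States

Fix $z$ with $\mathrm{Re}\,z=1/2$, so that $1-z=\bar z$. For $S\subseteq V$ define the following operators, all acting on the sites of $S$:

$$\begin{aligned}X^S_{u,a}&=\mathrm{tr}_u\big(\rho_{S+u}^{\bar z}E_a^{(u)}\big)&&(u\notin S),\\ Y^S_{v,b}&=\rho_S^{z}\,\rho_{S-v}^{-z}\,E_b^{(v)}\rho_S^{z}&&(v\in S),\\ Y^S_{v,b}&=\mathrm{tr}_v\big(\rho_S^{-\bar z}\rho_{S+v}^{\bar z}\,Y^{S+v}_{v,b}\big)&&(v\notin S).\end{aligned}$$

Once $S$ and $z$ are fixed, each tuple depends on a single vertex.

▶ **Lemma 8.** *The tuples $X_u^S$ and $Y_v^S$ are feasible. Moreover:*

1. *If $u\notin S$ and $v\in S$, then $[X_u^S,Y_v^S]_{uv}=\Phi_{uv}^{S-v}(z)$.*
2. *If $u,v\notin S$ are distinct, then $\big|[X_u^S,Y_v^S]_{uv}-\Phi^S_{uv}(z)\big|\le\gamma(h_{uv})\,\|\Delta^S_{uv}(z)\|_2$.*

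**Proof.** The $X^S_{u,a}$ are the coefficients of $\rho_{S+u}^{\bar z}$ in the basis $E_a^{(u)}$. Hence their squared norms sum to $\mathrm{tr}\,\rho_{S+u}=1$.

Let $v\in S$, and write $\beta=\rho_S$ and $\kappa=\rho_{S-v}$. We have $\sum_bE_b^{(v)}\beta E_b^{(v)}=\kappa\otimes I_v$. Therefore

$$\sum_b\|Y^S_{v,b}\|_2^2=\sum_b\mathrm{tr}\big(\beta\,\kappa^{-z}E_b^{(v)}\beta E_b^{(v)}\kappa^{-\bar z}\big)=\mathrm{tr}\big(\beta\,\kappa^{1-z-\bar z}\big)=1.$$

Let $v\notin S$, and write $\beta=\rho_{S+v}$ and $\kappa=\rho_S$. The map $M\mapsto\beta^z\kappa^{-z}(M\otimes I_v)$ is a Hilbert–Schmidt isometry, because $\mathrm{tr}_v(\kappa^{-\bar z}\beta\kappa^{-z})=I$. Its adjoint $N\mapsto\mathrm{tr}_v(\kappa^{-\bar z}\beta^{\bar z}N)$ is therefore a contraction. It maps $Y^{S+v}_{v,b}$ to $Y^S_{v,b}$, which proves feasibility in the last case.

For both identities we use that $E_a^{(u)}$ commutes with $\beta$ and $\kappa$. In the notation attached to $(u,v,C)$, this gives

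$$\Phi^C_{uv}(z)=\mathrm{tr}(\omega^{\bar z}N),\qquad N=\sum_{a,b}T_{uv}(a,b)\,E_a^{(u)}\otimes Y^{C+v}_{v,b}.\tag{2}$$

Taking $C=S-v$ and tracing out $u$ first proves item 1.

For item 2 take $C=S$. Since the $E_a$ are orthonormal and $Y_v^{S+v}$ is feasible,

$$\|N\|_2^2=\sum_a\Big\|\sum_bT_{uv}(a,b)Y^{S+v}_{v,b}\Big\|_2^2\le\gamma(h_{uv})^2.$$

Tracing out $u$ and $v$ shows that $[X_u^S,Y_v^S]_{uv}=\mathrm{tr}(\alpha^{\bar z}\kappa^{-\bar z}\beta^{\bar z}N)$. As $\omega^{1/2-z}$ is unitary,

$$\|\alpha^{\bar z}\kappa^{-\bar z}\beta^{\bar z}-\omega^{\bar z}\|_2=\|\beta^z\kappa^{-z}\alpha^z-\omega^z\|_2=\|\Delta^S_{uv}(z)\|_2.$$

Item 2 now follows from (2) and the Cauchy–Schwarz inequality. ◀

### 3.3 Reversing the Pair – Recovering the Energy

Fix $u,v,C$. We omit the superscript $C$, and write $h=h_{uv}$ and $\mathcal I=I(u:v|C)$. The next lemma is proved in Appendix A. By symmetry it also applies to $\Delta_{vu}$.

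▶ **Lemma 9.** *It holds that*

$$\int_{\mathbb R}\frac{\|\Delta_{uv}(it)\|_2^2}{\sinh^2\pi t}\,dt+\int_{\mathbb R}\frac{\|\Delta_{uv}(\frac12+it)\|_2^2}{\cosh^2\pi t}\,dt\le\frac2\pi\,\mathcal I.$$

Let $\eta>0$. We have $\int e^{-2\eta t^2}dt=\sqrt{\pi/(2\eta)}$, so Lemma 9 and the Cauchy–Schwarz inequality give

$$\int_{\mathbb R}\frac{\|\Delta_{uv}(it)\|_2\,e^{-\eta t^2}}{|\sinh\pi t|}\,dt\le\eta^{-1/4}\sqrt{\mathcal I},\qquad\int_{\mathbb R}\frac{\|\Delta_{uv}(\frac12+it)\|_2\,e^{-\eta t^2}}{\cosh\pi t}\,dt\le\eta^{-1/4}\sqrt{\mathcal I}.\tag{3}$$

▶ **Lemma 10.** *For real $t$, let $J(t)=\Phi_{uv}(it)-\Phi_{vu}(-it)$. Then*

$$|J(t)|\le\|h\|\big(\|\Delta_{uv}(-it)\|_2+\|\Delta_{vu}(-it)\|_2\big).$$

**Proof.** We compare both terms with $G=\mathrm{tr}(\omega\,\alpha^{-it}h\beta^{it})$. The definition of $\Delta$ yields

$$\omega^{1/2-it}\beta^{it}\kappa^{-it}=\big(\omega^{1/2}+\Delta_{vu}(-it)^*\big)\alpha^{-it},\qquad\kappa^{it}\alpha^{-it}\omega^{1/2+it}=\beta^{it}\big(\omega^{1/2}+\Delta_{uv}(-it)\big).$$

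The first identity gives

$$\Phi_{uv}(it)=G+\mathrm{tr}\big(\omega^{1/2}\Delta_{vu}(-it)^*\alpha^{-it}h\beta^{it}\big).$$

Since $\kappa$ commutes with $h$, the second gives

$$\Phi_{vu}(-it)=\mathrm{tr}\big(\alpha^{-it}h\,\kappa^{it}\alpha^{-it}\omega^{1+it}\big)=G+\mathrm{tr}\big(\alpha^{-it}h\beta^{it}\Delta_{uv}(-it)\,\omega^{1/2}\big).$$

Imaginary powers are unitary and $\|\omega^{1/2}\|_2=1$. The Cauchy–Schwarz inequality bounds the two remainders as claimed. ◀

We can now express the energy of an edge through the values on the line $\mathrm{Re}\,z=1/2$. Define

$$w_\eta(t)=\frac{e^{\eta(1/2+it)^2}}{\cosh\pi t}.$$

Since $\int dt/\cosh\pi t=1$, we have $\int|w_\eta|\le e^{\eta/4}$.

▶ **Lemma 11.** *Let $\Psi=\frac12(\Phi_{uv}+\Phi_{vu})$. For every $\eta>0$,*

$$\Big|\mathrm{tr}(\rho h)-\int_{\mathbb R}\Psi(\tfrac12+it)\,w_\eta(t)\,dt\Big|\le\eta^{-1/4}\,\|h\|\sqrt{\mathcal I}.$$

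**Proof.** The function $\Psi$ is a finite combination of exponentials $e^{rz}$ with $r$ real. It is therefore bounded on the strip $0\le\mathrm{Re}\,z\le1/2$.

Integrate $\Psi(z)e^{\eta z^2}/\sin\pi z$ around this strip, avoiding the pole at $0$ by a small semicircle. The integrand tends to zero at both ends of the strip, and its residue at $0$ is $\Psi(0)/\pi$. As the semicircle shrinks, Cauchy's theorem gives

$$\Psi(0)=\int_{\mathbb R}\Psi(\tfrac12+it)\,w_\eta(t)\,dt+i\int_0^\infty\big(\Psi(it)-\Psi(-it)\big)\frac{e^{-\eta t^2}}{\sinh\pi t}\,dt.$$

Here $\Psi(0)=\mathrm{tr}(\rho h)$ and $\Psi(it)-\Psi(-it)=\frac12(J(t)-J(-t))$. Hence the last term has modulus at most

$$\frac12\int_{\mathbb R}|J(t)|\frac{e^{-\eta t^2}}{|\sinh\pi t|}\,dt.$$

Lemma 10 and the first inequality in (3), applied to both orderings of the pair, complete the proof. ◀

### 3.4 Conditioning on a Random Set

Choose $p$ uniformly from an interval of length $\ell$ inside $[0,1]$. Then put every vertex in $S$ independently with probability $p$, and let $C_{uv}=S\setminus\{u,v\}$. Given $p$, the set $C_{uv}$ is independent of whether $u$ and $v$ belong to $S$.

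▶ **Lemma 12.** *For all non-negative numbers $r_{uv}=r_{vu}$,*

$$\sum_{u<v}r_{uv}\,\mathbb E\sqrt{I(u:v|C_{uv})}\le\sqrt{\frac{\ln k}{2\ell}}\;\sum_u\Big(\sum_{v\ne u}r_{uv}^2\Big)^{1/2}.$$

**Proof.** Fix $u$, and let $f(p)=\mathbb E[\mathrm{Ent}(\rho_{S+u})-\mathrm{Ent}(\rho_{S-u})\mid p]$. The conditional entropy of a $k$-dimensional system lies in $[-\ln k,\ln k]$, and hence so does $f(p)$. Differentiating with respect to the inclusion probability of each vertex gives

$$-f'(p)=\sum_{v\ne u}\mathbb E\big[I(u:v|C_{uv})\mid p\big]\ge0.$$

Averaging over the interval yields $\sum_{v\ne u}\mathbb E\,I(u:v|C_{uv})\le2\ln k/\ell$. Now write $\sum_{u<v}=\frac12\sum_u\sum_{v\ne u}$, and apply the inequalities of Jensen and Cauchy–Schwarz to each inner sum. ◀

**Proof of Theorem 3.** Define

$$M=\frac12\sum_{u\ne v}\mathbb E\int_{\mathbb R}\Phi^{C_{uv}}_{uv}(\tfrac12+it)\,w_\eta(t)\,dt.$$

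By Lemmas 11 and 12,

$$|\mathrm{tr}(\rho H)-M|\le\eta^{-1/4}\sqrt{\frac{\ln k}{2\ell}}\,R(H).\tag{4}$$

Below, the tuples $X^S_u$ and $Y^S_v$ are taken at $z=\frac12+it$.

For (a), let $\eta=1$ and let $p$ be uniform in $[\frac14,\frac34]$. The right side of (4) is then $\sqrt{\ln k}\,R(H)$. Given $p$, the event that $u\notin S$ and $v\in S$ has probability $p(1-p)$ and is independent of $C_{uv}$. Item 1 of Lemma 8 therefore gives

$$M=\mathbb E\Big[\frac1{2p(1-p)}\int_{\mathbb R}\sum_{u\notin S,\,v\in S}[X_u^S,Y_v^S]_{uv}\;w_1(t)\,dt\Big].$$

By Lemma 6 the inner sum has modulus at most $\mathrm{SDP}(H)$. Also, $\mathbb E[1/(2p(1-p))]=2\ln3$. Thus $|M|\le2e^{1/4}\ln3\cdot\mathrm{SDP}(H)\le3\,\mathrm{SDP}(H)$, which proves (a).

For (b), let $\eta=\varepsilon/3$ and let $p$ be uniform in $[0,\eta]$. Define

$$M'=\mathbb E\Big[\frac1{(1-p)^2}\int_{\mathbb R}\frac12\sum_{\substack{u,v\notin S\\u\ne v}}[X_u^S,Y_v^S]_{uv}\;w_\eta(t)\,dt\Big].$$

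Replacing each bracket by $\Phi^S_{uv}(\frac12+it)$ turns $M'$ into $M$. By item 2 of Lemma 8, the second inequality in (3), and Lemma 12,

$$|M-M'|\le e^{\eta/4}\eta^{-1/4}\sqrt{\frac{\ln k}{2\eta}}\,R_\gamma(H).\tag{5}$$

Apply Lemma 6 with zero tuples on the vertices of $S$. Since $\mathbb E[(1-p)^{-2}]=1/(1-\eta)$, we obtain

$$|M'|\le\frac{e^{\eta/4}}{1-\eta}\,\mathrm{SDP}(H)\le(1+\varepsilon)\,\mathrm{SDP}(H).$$

Adding (4) and (5) proves (b), because $3^{3/4}e^{1/12}/\sqrt2<2$. ◀

## 4 Sums of Transpositions – Approximating Quantum Max-k-Corr

We now specialize to the swap.

**Proof of Theorem 2.** The upper bounds follow from Theorem 3(a), Lemma 7 and Grothendieck's inequality.

In $(\mathbb C^n)^{\otimes n}$, the basis states with distinct labels span a copy of the regular representation of $S_n$. This copy contains every irreducible representation. Hence $\|H_n(A)\|$ bounds the norm in every unitary representation.

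For the lower bound, let $q\in[-1,1]^V$. Give vertex $u$ the first label with probability $(1+q_u)/2$ and the second label otherwise, independently of the other vertices. This product state has energy $\frac12\sum_{u<v}A_{uv}+\frac14q^{\mathsf T}Aq$. For sign vectors $x,y$ put $q_\pm=(x\pm y)/2$. Then

$$x^{\mathsf T}Ay=q_+^{\mathsf T}Aq_+-q_-^{\mathsf T}Aq_- .\tag{6}$$

So $\frac14x^{\mathsf T}Ay$ is the difference of two energies, and is at most $2\|H_k(A)\|$. ◀

Both of our algorithms use Krivine's rounding [18], in the algorithmic form of Alon and Naor [2]. Given a real matrix $B$, it finds in polynomial time random sign vectors $x,y$ with $\mathbb E[x^{\mathsf T}By]\ge0.56\,\mathrm{Gr}(B)$. We write $W=\sum_{u<v}A_{uv}$, so that

$$\mathrm{QOPT}_k(A)\le2\|H_k(A)\|+|W|.\tag{7}$$

### 4.1 Bipartite Graphs – Two Clusters

**Proof of Theorem 1.** Let $B$ be the block of $A$ whose rows are one side of the graph and whose columns are the other. Apply Krivine's rounding to $B$, and label each vertex by its sign. The resulting labeling has $\mathrm{Corr}(c)=x^{\mathsf T}By$, so $\mathbb E[\mathrm{Corr}(c)]\ge0.56\,\mathrm{Gr}(B)$.

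We have $\mathrm{Gr}(A)=2\,\mathrm{Gr}(B)$ and $|W|\le\mathrm{Gr}(B)$. By (7), Theorem 2 and Lemma 7,

$$\mathrm{QOPT}_k(A)\le7\,\mathrm{Gr}(B)+2\sqrt{\ln k}\,R(A)\le\big(7+4\sqrt{\ln k}\big)\mathrm{Gr}(B).$$

Both claims follow. ◀

### 4.2 General Graphs – One Signed Cluster

Assume that $k\ge n$. For $U\subseteq V$ we define two states. In $\psi_U^+$, all vertices of $U$ have the same label. In $\psi_U^-$, the vertices of $U$ are in the antisymmetric state on $|U|$ labels. In both, every vertex outside $U$ has a label of its own that is used nowhere else.

In $\psi_U^\pm$ the expectation of $F_{uv}$ is $\pm1$ when $u,v\in U$, and $0$ otherwise. Write $A(U)$ for the sum of $A_{uv}$ over the pairs $u<v$ in $U$. The value of $\psi_U^\pm$ is then $\pm2A(U)-W$.

**Algorithm 1** Signed Cluster Algorithm.

1. Apply Krivine's rounding to $A$ to obtain $x,y\in\{\pm1\}^V$.
2. Let $\mathcal U$ consist of $V$ and, for each $q\in\{(x+y)/2,\,(x-y)/2\}$, the three sets $\{u:q_u=1\}$, $\{u:q_u=-1\}$ and $\{u:q_u\ne0\}$.
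3. Return the best of the states $\psi_U^\pm$ with $U\in\mathcal U$.

**Proof of Theorem 5.** If $q=\mathbf 1_P-\mathbf 1_N$ for disjoint sets $P$ and $N$, then

$$q^{\mathsf T}Aq=4A(P)+4A(N)-2A(P\cup N).$$

By (6), some $U\in\mathcal U$ therefore has $|A(U)|\ge x^{\mathsf T}Ay/20$.

The output has value at least $2|A(U)|-W$. Since $V\in\mathcal U$, it also has value at least $2|W|-W$. The average of these two numbers is at least $|A(U)|$. Hence the expected value of the output is at least $0.028\,\mathrm{Gr}(A)$.

On the other hand, $|W|\le\frac12\mathrm{Gr}(A)$. By (7) and the statement of Theorem 2 for arbitrary representations, $\mathrm{QOPT}_k(A)\le(\frac72+2\sqrt{\ln n})\,\mathrm{Gr}(A)$. ◀

### 4.3 Large Spins and Expanders

Suppose that every vertex carries $s$ copies of $\mathbb C^k$, and that every copy on $u$ is coupled to every copy on $v$ with strength $A_{uv}$. The coupling matrix is $A\otimes\mathbf J_s$, where $\mathbf J_s$ is the $s\times s$ all-ones matrix. By Schur–Weyl duality, this model contains the $SU(k)$ Heisenberg model for every representation with $s$ boxes.

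▶ **Corollary 13.** *If $s\ge\ln k$, then $\|H_k(A\otimes \mathbf J_s)\|\le\frac52K_G\,s^2\,\|A\|_{\infty\to1}$.*

**Proof.** Summing the vectors of each vertex shows that $\mathrm{Gr}(A\otimes \mathbf J_s)\le s^2\mathrm{Gr}(A)$. Also, $R(A\otimes \mathbf J_s)=s^{3/2}R(A)\le s^{3/2}\mathrm{Gr}(A)$. Apply Theorem 2. ◀

Part (b) of Theorem 3 gives an expander mixing lemma for swaps.

▶ **Corollary 14.** *Let $(V,E)$ be a simple $D$-regular graph whose adjacency matrix has norm at most $\lambda$ on the vectors orthogonal to the constants. For every $k$ and every $\varepsilon\in(0,1]$,*

$$\Big\|\frac1{|E|}\sum_{\{u,v\}\in E}F_{uv}-\binom n2^{-1}\sum_{u<v}F_{uv}\Big\|\le(1+\varepsilon)\frac{\lambda+1}{D}+8\varepsilon^{-3/4}\sqrt{\frac{\ln k}{D}}.$$

**Proof.** Let $A$ be the adjacency matrix minus $\frac D{n-1}(\mathbf J_n-I)$. Then $\|A\|\le\lambda+1$, and so $\mathrm{Gr}(A)\le n(\lambda+1)$. Every row of $A$ has squared length at most $D$, and so $R(A)\le n\sqrt D$. Apply Theorem 3(b) and Lemma 7, and divide by $|E|=nD/2$. ◀

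Thus, when $\lambda=o(D)$ and $\log k=o(D)$, the whole spectrum of the Heisenberg model, normalized per edge, is within $o(1)$ of its spectrum on the complete graph.

## A Proof of Lemma 9

Let $\Gamma(z)=\beta^z\kappa^{-z}\alpha^z\omega^{1/2-z}$, so that $\Delta_{uv}(z)=\Gamma(z)-\omega^{1/2}$. We first check that $\|\Gamma(z)\|_2=1$ on both boundary lines of the strip $0\le\mathrm{Re}\,z\le1/2$.

When $\mathrm{Re}\,z=0$, the operator $\Gamma(z)$ is $\omega^{1/2}$ multiplied by unitaries. When $\mathrm{Re}\,z=1/2$, tracing out $u$ and $v$ gives

$$\|\Gamma(z)\|_2^2=\mathrm{tr}\big(\beta\,\kappa^{-z}\alpha\,\kappa^{-\bar z}\big)=\mathrm{tr}_C\big(\kappa^{2-z-\bar z}\big)=1.$$

Define

$$g(z)=1-\mathrm{Re}\,\mathrm{tr}\big(\omega^{1/2}\Gamma(z)\big)=1-\mathrm{Re}\,\mathrm{tr}\big(\beta^z\kappa^{-z}\alpha^z\omega^{1-z}\big).$$

This function is harmonic on the plane and bounded on the strip. On both boundary lines, $g(z)=\frac12\|\Delta_{uv}(z)\|_2^2\ge0$. Moreover, $g(0)=0$, and the derivative of $g$ at $0$ along the real axis is

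$$\mathrm{tr}\big(\omega(\ln\omega+\ln\kappa-\ln\alpha-\ln\beta)\big)=\mathcal I.$$

For $0<x<1/2$, the Poisson formula for the strip reads

$$g(x)=\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi t-\cos2\pi x}\,g(it)\,dt+\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi t+\cos2\pi x}\,g(\tfrac12+it)\,dt.$$

Divide by $x$ and let $x\downarrow0$. The integrands are non-negative, so Fatou's lemma gives

$$\mathcal I\ge\pi\int_{\mathbb R}\frac{g(it)}{\sinh^2\pi t}\,dt+\pi\int_{\mathbb R}\frac{g(\frac12+it)}{\cosh^2\pi t}\,dt.$$

Substituting the boundary values of $g$ proves the lemma. ◀

## B The Gap of (1) on Entangled States

**Proof of Theorem 4.** Fix an integer $r$ with $2^r\ge2C$. For $n\ge3$ let $m=rn$ and $k=n^m$. Each of the $n$ sites consists of $m$ copies of $\mathbb C^n$.

On $\mathbb C^n\otimes\mathbb C^n$ consider the operator

$$h_0=\frac{I/n-F}{1+1/n}.$$

It equals $1$ on antisymmetric vectors and $-(n-1)/(n+1)$ on symmetric vectors, so $\|h_0\|=1$. Choose an orthonormal Hermitian basis with $E_1=I/\sqrt n$. Then $I/n-F=-\sum_{a\ge2}E_a\otimes E_a$, and hence $\gamma(h_0)=(1+1/n)^{-1}$.

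Put $h_{uv}=h_0^{\otimes m}$ on every pair of sites. Both $\|\cdot\|$ and $\gamma$ are multiplicative under tensor products. Therefore

$$\|h_{uv}\|=1,\qquad\gamma(h_{uv})=(1+1/n)^{-rn}\le2^{-r}\le\frac1{2C}.$$

Let $\psi$ be the tensor product of $m$ copies of the antisymmetric state of $(\mathbb C^n)^{\otimes n}$. It satisfies $h_{uv}\psi=\psi$ for every pair, so $\|H\|=\binom n2$. Each ordered pair contributes at most $\gamma(h_{uv})$ to the sum in (1), so $C\cdot\mathrm{SDP}(H)\le\frac12\binom n2$. Finally, $R_\gamma(H)\le R(H)=n\sqrt{n-1}$. Together these give

$$\|H\|-C\cdot\mathrm{SDP}(H)\ge\frac{n(n-1)}4\ge\frac{\sqrt{n-1}}8\,\big(R(H)+R_\gamma(H)\big).$$

Since $\ln k=rn\ln n\ge n$, we have $\ln k/\ln\ln k\le rn\le2r(n-1)$. The theorem follows with $c=1/(8\sqrt{2r})$. ◀
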